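# Sharp Memory Exponents of Symbolic Observers for Output Feedback Control of Switched Linear Plants with Packet Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the worst-case memory exponent of symbolic output feedback. The plant is affine, possibly switched by its input, and has a bounded operating region in dimension $n\ge2$. It has finitely many inputs and a sensor with finitely many convex cells. An observer has margin $\epsilon$ if its estimate contains the exact estimate and lies within the exact estimate for the plant with an extra disturbance of size $\epsilon$. The subset construction on a grid achieves this with $O(\epsilon^{-n})$ bits. We prove that $O(\epsilon^{-(n-1)/(n+1)})$ bits suffice when the uncertainty sets are convex and packet dropouts are acknowledged. This exponent is below one in every dimension. Without acknowledgments, $O(\epsilon^{-(n-1)}\log(1/\epsilon))$ bits suffice. One such observer yields a finite controller for every specification that consists of state constraints and an $\omega$-regular input-output property and is enforceable under the extra disturbance. For every $n\ge2$, fixed switched affine plants show that the first bound is optimal up to a constant and the second up to logarithmic factors, even for controllers that use no observer.

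## 1 Introduction

Symbolic control replaces a physical plant by a finite transition system and computes a controller by solving a game [1]. When the state is not measured, the game has imperfect information. The standard solution is the subset construction, in which the controller stores all abstract states that agree with its observations [2, 3].

Mizoguchi and Ushio [4] used this construction to design symbolic observers for cyber-physical systems. They build the observer separately from the controller, and illustrate the design on a linear plant with a quantized sensor and lossy channels. Later work treats deadlocks [5], refinement relations and knowledge-based abstractions [6, 7], and temporal specifications on unobserved states [8].

The main cost of the subset construction is its size. A grid of mesh $\epsilon$ in dimension $n$ has about $\epsilon^{-n}$ cells, and the observer may need one bit for each. For arbitrary finite games an exponential blow-up is unavoidable. We know of no earlier result that determines how much of it is unavoidable for linear plants.

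A second line of work propagates the exact set of possible states of a linear plant [9, 10]. This set supports a separation of estimation and control [11], but its description can grow without bound. Windows of recent data are used in $l$-complete approximation [12], in moving horizon estimation [13], and in set-membership filtering [14]. In stochastic control, acknowledgments are known to decide whether separation holds over lossy channels [15], and memory lower bounds have recently been obtained for finite partially observed models [16].

In this paper, we measure accuracy as in Liu's robust completeness [17]: the design must succeed for the plant whenever some controller succeeds under an extra disturbance of size $\epsilon$. For the plants (1) below, in fixed dimension $n\ge2$, we obtain the following numbers of bits.

| Dropouts | Rounding at every step | Our observer | Worst-case lower bound |
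|---|---|---|---|
| Acknowledged | $O(\epsilon^{-(n-1)/2})$ | $O(\epsilon^{-(n-1)/(n+1)})$ | $\Omega(\epsilon^{-(n-1)/(n+1)})$ |
| Unacknowledged | $O(\epsilon^{-n})$ | $O(\epsilon^{-(n-1)}\log\frac1\epsilon)$ | $\Omega((\epsilon\log\frac1\epsilon)^{-(n-1)})$ |

Thus the full subset construction is never necessary for these plants. One acknowledgment bit per step decides whether the worst-case exponent grows with the dimension or stays below one. The lower bounds hold for all deterministic finite-state controllers. They use fixed plants whose system matrix is selected by the input, and safety specifications with polynomially many states in $1/\epsilon$. All bounds concern memory, not computation time.

Section 2 introduces the plants and recalls facts from convex geometry. Section 3 defines the observers. Section 4 constructs the output feedback controller and states the main theorems, which are proved in Section 5. Section 6 gives two examples.

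## 2 Preliminaries

### 2.1 Plants

Let $n\ge2$, and let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^n$.

**Definition 1.** A *plant* is a tuple $S=(X_0,U,Y,(G_a)_{a\in\Sigma})$, where:

- $X_0\subset\mathbb R^n$ is a compact set of initial states;
- $U$ and $Y$ are finite sets of inputs and outputs, and $\Sigma=U\times Y$;
- $G_a\subset\mathbb R^n\times\mathbb R^n$ is a compact transition relation.

A *run* on a word $w=a_0a_1\cdots$ is a sequence $x_0x_1\cdots$ with $(x_t,x_{t+1})\in G_{a_t}$. The *perturbed plant* $S_\epsilon$ has the relations $G_a+(\{0\}\times\epsilon\mathbb B)$.

For a finite word $w$, let $F_w(B)$ be the set of endpoints of the runs on $w$ that start in $B$. Let $F_w^\epsilon(B)$ be the corresponding set for $S_\epsilon$. Let $F_w^{-1}(Z)$ be the set of starting points of the runs of $S$ on $w$ that end in $Z$. Thus $F_w(X_0)$ is the exact state estimate after the history $w$. We write $w[s,t)=a_s\cdots a_{t-1}$.

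**Definition 2.** A plant is *convex* if $X_0$ and all $G_a$ are convex. It is *additive* if
$$G_a=\{(x,x')\mid x\in C_a,\ x'-A_ax\in W_a\}$$
for matrices $A_a$, compact convex sets $C_a$, and arbitrary compact sets $W_a$.

The motivating case is the networked plant
$$x_{t+1}\in A_{u_t}x_t+f_{u_t}+\nu_tg_{u_t}+W,\qquad \nu_t\in\{0,1\},\qquad x_t\in C_{y_t},\tag{1}$$
where $X_0$, $W$ and the cells $C_y$ are compact and convex. The value $\nu_t=0$ is a dropout. The cell $C_y$ consists of the states in the operating region at which the sensor may return $y$. Cells may overlap, which allows for sensor noise and lost measurements. A time-invariant linear plant has $A_u=A$, $f_u=0$, and $g_u$ linear in $u$.

The plant (1) is additive. If dropouts are *acknowledged*, meaning that $\nu_t$ is appended to the output, it is also convex.

### 2.2 Approximation of Convex Sets

Put $\theta=(n-1)/2$. We use three known results. In each, $0<\delta\le1$ and the constant depends only on $n$.

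**(F1)** (Dudley [18].) For every compact convex $B\subseteq2\mathbb B$, the complement of $B+\delta\mathbb B$ is covered by $O(\delta^{-\theta})$ closed half-spaces disjoint from $B$. This is Dudley's outer polytope approximation, applied to $B+\frac\delta2\mathbb B$ with error $\delta/2$.

**(F2)** (Bronshtein [19].) The nonempty compact convex subsets of $\mathbb B$ have a $\delta$-net of size $2^{O(\delta^{-\theta})}$ in the Hausdorff distance.

**(F3)** (Arya, da Fonseca and Mount [20].) Every convex body $D\subseteq2\mathbb B$ is covered by $O(\delta^{-\theta})$ sets $z_j+M_j$, where $M_j=-M_j$ is a convex body and $z_j+2M_j\subseteq D+\delta\mathbb B$. This is their $(2,\delta/4)$-covering, with the centroid of $D$ as the origin.

## 3 Observer Design

The *memory* of a finite automaton is the binary logarithm of its number of states.

**Definition 3.** An *$\epsilon$-observer* of $S$ is a finite deterministic automaton $(\tilde X,\tilde x_0,\tilde r)$ over $\Sigma$, with a set $E(\tilde x)\subseteq\mathbb R^n$ for each state, such that
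$$F_w(X_0)\subseteq E(\tilde r(\tilde x_0,w))\subseteq F_w^\epsilon(X_0)\qquad\text{for all }w\in\Sigma^*.\tag{2}$$

Rounding the estimate outward to grid cells of diameter $\epsilon$ at every step gives an $\epsilon$-observer with memory $O(\epsilon^{-n})$. For a convex plant, rounding by (F2) gives $O(\epsilon^{-\theta})$. Our observers instead keep the recent inputs and outputs exactly, and compress the estimate once every $T$ steps.

**Definition 4.** A *$(T,m)$-code with margin $\epsilon$* consists of a class $\mathcal K$ of sets with $X_0\in\mathcal K$ and, for each $w\in\Sigma^T$, a family $\mathcal F_w\subseteq\mathcal K$ of at most $2^m$ sets, such that
$$\forall B\in\mathcal K,\ \exists\hat B\in\mathcal F_w:\qquad F_w(B)\subseteq\hat B\subseteq F_w^\epsilon(B).\tag{3}$$

**Theorem 1.** If $S$ has a $(T,m)$-code with margin $\epsilon$, it has an $\epsilon$-observer with memory at most $m+2T\log_2|\Sigma|+\log_2(2T)$.

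*Proof.* The states are the pairs $(B,v)$ with $B\in\{X_0\}\cup\bigcup_w\mathcal F_w$ and $v$ a word of length less than $T$. There are at most $2^{m+1}T|\Sigma|^{2T}$ of them. Start from $X_0$ and the empty word, and put $E(B,v)=F_v(B)$.

Each new letter is appended to $v$. When $v$ reaches length $T$, replace $B$ by a set $\hat B$ given by (3), and empty $v$. Since $F_w$ and $F_w^\epsilon$ preserve inclusion, (2) follows by induction on the number of completed blocks. $\square$

## 4 Output Feedback Control System

**Definition 5.** A *specification* $\Psi$ is a finite deterministic automaton over $\Sigma$ with state set $P$. Each $p\in P$ carries an arbitrary constraint $K(p)\subseteq\mathbb R^n\times U$ and a priority in $\mathbb N$.

A *controller* is a map $Y^*\to U$ that gives $u_t$ as a function of $y_0\cdots y_{t-1}$. It *enforces* $\Psi$ on a plant if the following conditions hold for the closed-loop runs from $X_0$, where $p_t$ is the state of $\Psi$ at time $t$.

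1. Every finite run $x_0\cdots x_t$ satisfies $(x_t,u_t)\in K(p_t)$.
2. On every infinite run, the largest priority that occurs infinitely often is even.

A *finite controller* is one computed by a Moore machine. A *safety specification* has all priorities equal to $0$.

This covers nonconvex and time-varying state constraints and all $\omega$-regular properties of inputs and outputs. It does not cover general liveness properties of the unobserved state. A run ends if no transition is available, as when it leaves the operating region. The constraints $K(p)$ can be chosen to forbid this.

The next theorem is the usual knowledge game argument [3], combined with (2). It is a separation principle, since the observer is chosen before the specification.

**Theorem 2.** Let an $\epsilon$-observer of $S$ have state set $\tilde X$. If some controller, finite or not, enforces $\Psi$ on $S_\epsilon$, then a static feedback $P\times\tilde X\to U$ enforces $\Psi$ on $S$. This is a finite controller with $|P||\tilde X|$ states.

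*Proof.* Consider the following parity game on $P\times\tilde X$. At $(p,\tilde x)$, the controller wins if $E(\tilde x)=\emptyset$. Otherwise it must choose $u$ with $E(\tilde x)\times\{u\}\subseteq K(p)$, and it loses if there is none. The opponent chooses $y$, and both automata read $(u,y)$. Infinite plays are decided by the priorities.

A controller that enforces $\Psi$ on $S_\epsilon$ wins this game. Its moves are legal by the right inclusion in (2). Every prefix of an infinite play carries a run of $S_\epsilon$ from $X_0$. By compactness so does the whole play, which therefore satisfies the parity condition.

Finite parity games are positionally determined [21], so there is a positional winning strategy. By the left inclusion in (2), the state of $S$ always lies in $E(\tilde x)$. Hence this strategy enforces $\Psi$ on $S$. $\square$

We now state the main theorems. In the first two, $0<\epsilon\le1/2$. Their constants depend only on $n$, on $|\Sigma|$, on the radius of a ball about the origin containing the sets that define $S$, and, in Theorem 4, on $\max_a\|A_a\|$.

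**Theorem 3.** Every convex plant has an $\epsilon$-observer with memory $O(\epsilon^{-(n-1)/(n+1)})$.

**Theorem 4.** Every additive plant has an $\epsilon$-observer with memory $O(\epsilon^{-(n-1)}\log(1/\epsilon))$.

**Theorem 5.** For every $n\ge2$ there are a constant $c>0$ and two plants of the form (1), both independent of $\epsilon$, with the following property. For each plant $S$ and every sufficiently small $\epsilon$, some safety specification with $O(\epsilon^{-(n-1)})$ states is enforceable on $S_\epsilon$, while every finite controller enforcing it on $S$ has memory at least

1. $c\,\epsilon^{-(n-1)/(n+1)}$ for the first plant, which is convex;
2. $c\,(\epsilon\log(1/\epsilon))^{-(n-1)}$ for the second plant, which has unacknowledged dropouts.

These specifications have memory only $O(\log(1/\epsilon))$. By Theorem 2, the same lower bounds therefore hold for $\epsilon$-observers, with a smaller $c$. If the dropouts of the second plant are acknowledged, Theorems 2 and 3 enforce the same specification with memory $O(\epsilon^{-(n-1)/(n+1)})$.

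## 5 Proofs of Main Theorems

For Theorems 3 and 4, we rescale so that $X_0\subseteq\mathbb B$ and $G_a\subseteq\mathbb B\times\mathbb B$, and so that $C_a\subseteq\mathbb B$ in the additive case.

### 5.1 Convex Plants

We would like to make one rounding error of size $T\epsilon$ in place of $T$ errors of size $\epsilon$. At a prescribed time this can fail, since one large error may let a run pass a measurement that no run of $S_\epsilon$ passes. Lemma 1 shows that, for a given convex set to be excluded, this cannot happen at most times. Lemma 2 reduces the number of sets to be excluded, and Lemma 3 encodes the result.

In Lemmas 1 and 2, $S$ is convex, $B$ is compact and convex, and $w$ has length $\ell\ge1$. For $1\le s\le\ell$ and a closed convex set $Z$, put
$$B_s=F_{w[0,s)}(B),\qquad Z^s=F_{w[s,\ell)}^{-1}(Z).$$
Both sets are closed and convex, and $B_s\subseteq\mathbb B$. The distance to an empty set is $\infty$.

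**Lemma 1.** If $Z\cap F_w^\epsilon(B)=\emptyset$, then
$$\sum_{s=1}^{\ell}\frac1{\operatorname{dist}(B_s,Z^s)}<\frac1\epsilon .$$
Consequently, for any $N$ such sets $Z_1,\dots,Z_N$, there is a time $s\in\{1,\dots,\ell\}$ with
$$\sum_{i=1}^N\frac1{\operatorname{dist}(B_s,Z_i^s)}\le\frac N{\ell\epsilon}.\tag{4}$$

*Proof.* The sets $B_s$ and $Z^s$ are disjoint, so their distance $d_s$ is positive. Let $H=\sum_s1/d_s$. We may assume $H>0$.

Whenever $d_s$ is finite, it is attained. Hence there is a sequence from $B$ to $Z$ that follows the transitions on $w$ exactly, except for one added jump of length $d_s$ on arrival at time $s$. Average these sequences with weights $1/(Hd_s)$.

By convexity, the average starts in $B$, ends in $Z$, and follows the transitions on $w$ with a jump of length at most $1/H$ at each step. It cannot be a run of $S_\epsilon$, so $1/H>\epsilon$. Summing over $i$ and averaging over $s$ gives (4). $\square$

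**Lemma 2.** Let $\ell\epsilon\le1$, and let $Z_1,\dots,Z_N$ be closed convex sets disjoint from $F_w^\epsilon(B)$. Then $F_w^{-1}(\bigcup_iZ_i)$ is covered by at most
$$2^{-\theta-1}N+c_0(\ell\epsilon)^{-\theta}$$
closed convex sets disjoint from $B$, where $c_0$ depends only on $n$.

*Proof.* Take $s$ from (4), and put $\delta=2^{-\theta-1}\ell\epsilon$. At most $2^{-\theta-1}N$ of the sets $Z_i^s$ are within distance $\delta$ of $B_s$. Keep these. By (F1), the others are covered by $O(\delta^{-\theta})$ closed half-spaces disjoint from $B_s$. Apply $F_{w[0,s)}^{-1}$ to the kept sets and to the half-spaces. $\square$

**Lemma 3.** Let $0<\delta\le1$, and let $N\ge\delta^{-\theta}$ be an integer. There is a family $\mathcal Q$ of $2^{O(N)}$ compact convex sets with the following property. Suppose $B\subseteq\mathbb B$ is compact and convex, and $Z_1,\dots,Z_k$ are closed convex sets with
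$$k\le N,\qquad \sum_i\frac1{\operatorname{dist}(B,Z_i)}\le\frac N\delta .$$
Then some $Q\in\mathcal Q$ contains $B$ and is disjoint from every $Z_i$.

*Proof.* We include $\emptyset$ in $\mathcal Q$, and may assume that $B$ and all $Z_i$ are nonempty.

*Step 1: a dual formulation.* Put
$$h(p)=\max_{x\in B}\langle p,x\rangle+2|p|,\qquad D=\{p\mid h(p)\le1\}.$$
Since $|p|\le h(p)\le3|p|$, the set $D$ is a convex body with $\frac13\mathbb B\subseteq D\subseteq\mathbb B$. For $V\subseteq\mathbb R^n$, define the compact convex set
$$Q(V)=\{x\in\mathbb B\mid\forall p\in V:\ \langle p,x\rangle+2|p|\le1\}.$$
If $V\subseteq D$, then $B\subseteq Q(V)$.

Let $d_i=\min\{\delta,\operatorname{dist}(B,Z_i)\}$, so that $\sum_i\delta/d_i\le2N$. Choose a unit vector $\zeta_i$ with $\langle\zeta_i,z-x\rangle\ge d_i$ for all $z\in Z_i$ and $x\in B$. Put
$$p_i=\frac{\zeta_i}{h(\zeta_i)+d_i/2}.$$
Then $\langle p_i,z\rangle+2|p_i|>1$ on $Z_i$. Also $(1+d_i/6)p_i\in D$, because $h(\zeta_i)\le3$. It thus suffices to find a set $V$, in a fixed family of size $2^{O(N)}$, with $\{p_1,\dots,p_k\}\subseteq V\subseteq D$.

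*Step 2: a coarse description.* Let $\rho=\delta/18$. Fix a $\rho$-net from (F2), and enlarge each member by $\rho\mathbb B$. For each enlarged member, fix a covering from (F3) with parameter $\rho$.

Approximating $(1-\delta/2)D$ in the net gives an enlarged member $D'$ with
$$(1-\delta/2)D\subseteq D',\qquad D'+\rho\mathbb B\subseteq(1-\delta/2)D+3\rho\mathbb B\subseteq D.$$
Its covering has $O(N)$ sets $z_j+M_j$, and $z_j+2M_j\subseteq D$ for each $j$.

*Step 3: refinement.* The point $q_i=(1-\delta/2)p_i$ lies in $z_j+M_j$ for some $j=j_i$. Hence $q_i+M_j\subseteq D$. With $\lambda=d_i/(d_i+3\delta)$, we have
$$p_i=(1-\lambda)(1+d_i/6)p_i+\lambda q_i,$$
so $p_i+\lambda M_j\subseteq D$. Put $m_i=\lceil4\delta/d_i\rceil$. Then $1/m_i\le\lambda$ and $\sum_im_i\le9N$.

The point $p_i$ lies in $(1-\delta/2)^{-1}z_j+2M_j$. By the usual volume bound, this set has a covering by at most $(9m_i)^n$ translates of $M_j/(2m_i)$. Fix one such covering for each triple $(D',j,m_i)$. A translate $V_i$ containing $p_i$ lies in $p_i+M_j/m_i\subseteq D$. Thus $V=\bigcup_iV_i$ is as required.

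*Step 4: counting.* Order the indices so that $(j_i)$ is nondecreasing. There are $2^{O(N)}$ choices of $D'$, at most $2^{9N}$ sequences $(m_i)$, and $2^{O(N)}$ nondecreasing sequences $(j_i)$. The translates contribute at most $\prod_i(9m_i)^n\le\exp(9n\sum_im_i)=2^{O(N)}$ choices. These data determine $V$. $\square$

**Proof of Theorem 3.** Let $\eta=\epsilon/2$, and choose $J\ge0$ with $2^J\le\epsilon^{-\theta/(\theta+1)}<2^{J+1}$. Put $T=2^{J+1}-1$ and $\delta=2^J\eta\le1$. Let $\mathcal K$ be the class of compact convex sets.

Fix $B\in\mathcal K$ and $w\in\Sigma^T$. Write $w=w_Jw_{J-1}\cdots w_0$ with $|w_j|=2^j$, and put
$$B^{(j)}=F^\eta_{w_J\cdots w_j}(B).$$
For a constant $c_1\ge\max\{1,2^{\theta+1}c_0\}$ depending only on $n$, we claim the following for $0\le j\le J$. There are at most $c_1(2^j\eta)^{-\theta}$ closed convex sets, disjoint from $B^{(j)}$, such that every $x$ outside their union satisfies
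$$F_{w_{j-1}\cdots w_0}(\{x\})\subseteq F_w^\epsilon(B).\tag{5}$$

For $j=0$, the word on the left of (5) is empty. The claim follows from (F1), because $B^{(0)}+\eta\mathbb B\subseteq F_w^\epsilon(B)$. For the inductive step, note that $B^{(j)}=F^\eta_{w_j}(B^{(j+1)})$. Lemma 2 with margin $\eta$ gives the required sets for $j+1$, and their number is at most
$$(2^{-\theta-1}c_1+c_0)(2^j\eta)^{-\theta}\le c_1(2^{j+1}\eta)^{-\theta}.$$
This proves the claim.

Let $Z_i$ be the sets for $j=J$, and put $N=\lceil c_1\delta^{-\theta}\rceil$. Lemma 1, applied to $w_J$ with margin $\eta$, gives $s\in\{1,\dots,2^J\}$ with $\sum_i1/\operatorname{dist}(B_s,Z_i^s)\le N/\delta$. Lemma 3 gives $Q\in\mathcal Q$ that contains $B_s$ and misses every $Z_i^s$. By (5),
$$F_w(B)\subseteq F_{w[s,T)}(Q)\subseteq F_w^\epsilon(B).$$

Hence the families $\mathcal F_w=\{F_{w[s,T)}(Q)\mid 1\le s\le2^J,\ Q\in\mathcal Q\}$ form a $(T,J+O(N))$-code. Both $T$ and $N$ are $O(\epsilon^{-\theta/(\theta+1)})$, and $\theta/(\theta+1)=(n-1)/(n+1)$. Theorem 1 completes the proof. $\square$

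### 5.2 Additive Plants

Runs of an additive plant cannot be averaged. They can, however, be displaced until they meet the boundary of a sensor cell, and the admissible displacements obey the same linear recursion for all runs on a word. We therefore record only where runs approach these boundaries. The count uses a telescoping sum of log-volumes, analogous to the log-determinant argument for least squares [22].

**Lemma 4.** Let $C\subseteq\mathbb B$ be compact and convex, and let $0<\eta\le1$. Let $R=R^0+\eta\mathbb B$, where $R^0=-R^0$ is nonempty, closed and convex. The *layer*
$$\{x\in C\mid x+R\not\subseteq C\}$$
has a partition into $m$ pieces such that any two points of a piece differ by an element of $R$, and:

1. $m=O(\eta^{-(n-1)})$;
2. $m=O\big(\eta^{-(n-1)}\ln(\operatorname{vol}R/\operatorname{vol}R^0)\big)$ if $R\subseteq\mathbb B$ and $\operatorname{vol}R^0>0$.

The constants depend only on $n$.

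*Proof.* Let $R^*=R\cap\mathbb B$, and let $\rho$ be the largest norm of a point of $R^*$. Every point of the layer is within $\rho$ of $\partial C$. This is clear if $R\subseteq\mathbb B$, and otherwise $\rho=1$.

Take a maximal subset of the layer whose pairwise differences lie outside $R^*/2$. The translates of $R^*/2$ about these points cover the layer and give the partition. The translates of $R^*/4$ are disjoint and lie in the $2\rho$-neighborhood of $\partial C$. Since $C\subseteq\mathbb B$ is convex, this neighborhood has volume $O(\rho)$. Hence
$$m=O(\rho/\operatorname{vol}R^*).$$

The set $R^*$ contains $\eta\mathbb B$ and a point of norm $\rho$. So $\operatorname{vol}R^*=\Omega(\rho\eta^{n-1})$, which gives part 1.

In part 2, $R^0$ contains a segment of length $2(\rho-\eta)$. The terms of degrees $n-1$ and $n$ in Steiner's formula [23] give
$$\operatorname{vol}R-\operatorname{vol}R^0=\Omega(\rho\eta^{n-1}).$$
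Divide by $\operatorname{vol}R$ and use $1-1/r\le\ln r$. $\square$

**Proof of Theorem 4.** Put $\eta=\epsilon/\max\{1,\max_a\|A_a\|\}$ and $T=\lceil4\eta^{-1}\ln(1/\eta)\rceil+3$. Fix $w=a_0\cdots a_{T-1}$, and write $A_t,C_t$ for $A_{a_t},C_{a_t}$.

We will assign to each run of $S$ on $w$ one of $m=O(\eta^{-(n-1)}\ln(1/\eta))$ *types*, in such a way that
$$x\text{ and }x'\text{ have the same type}\ \Longrightarrow\ x'_T\in F_w^\epsilon(\{x_0\}).\tag{6}$$
This suffices. For any set $B$, let $\hat B$ consist of the endpoints of all runs that share a type with a run starting in $B$. Then (3) holds, and $\hat B$ takes at most $2^m$ values. Since $n\ge2$, Theorem 1 gives the stated memory.

Define
$$R_0=\{0\},\quad R_{t+1}=A_tR_t+\eta\mathbb B,\qquad \Delta_1=1,\quad\Delta_{t+1}=|\det A_t|\,\Delta_t.$$
Let $\tau$ be the first $t\ge1$ with $R_t\not\subseteq\mathbb B$ or $\Delta_t<\eta^n$. Before this time, the numbers $V_t=\operatorname{vol}R_t/\Delta_t$ satisfy
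$$V_t/V_1\le\eta^{-2n}.\tag{7}$$
For such $t\ge2$ we also have $R_t\supseteq(1+\eta)A_{t-1}R_{t-1}$, so $V_t\ge(1+\eta)^nV_{t-1}$. Hence $\tau$ exists and $2\le\tau\le T-1$.

In both cases below, we use the fact that a set symmetric about the origin and not contained in $\mathbb B$ has no translate contained in $\mathbb B$.

*Case 1: $R_\tau\not\subseteq\mathbb B$.* For a run $x$, let $s$ be the first time in $[1,\tau]$ with $x_s+R_s\not\subseteq C_s$. The type of $x$ consists of $s$ and the piece containing $x_s$ in the partition of Lemma 4 for $(C_s,R_s)$.

If $x'$ has the same type, then $v_s=x'_s-x_s\in R_s$. Going backward, choose $v_t\in R_t$ with $|v_{t+1}-A_tv_t|\le\eta$. Then $v_0=0$, and $x_t+v_t\in C_t$ for $t<s$. Thus
$$x_0,\ x_1+v_1,\ \dots,\ x_s+v_s=x'_s,\ x'_{s+1},\ \dots,\ x'_T$$
is a run of $S_\epsilon$, which proves (6).

To count the types, use Lemma 4(1) for $s\in\{1,\tau\}$ and Lemma 4(2) for $1<s<\tau$. The logarithms in the latter bounds are $\ln(V_s/V_{s-1})$. By (7), their sum is at most $2n\ln(1/\eta)$.

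*Case 2: $R_\tau\subseteq\mathbb B$ and $\Delta_\tau<\eta^n$.* Define
$$\bar R_{\tau+1}=\{0\},\qquad\bar R_\tau=\eta\mathbb B,\qquad\bar R_t=A_t^{-1}(\bar R_{t+1})+\eta\mathbb B\quad(1\le t<\tau),$$
where $A_t^{-1}$ denotes the preimage. Then $A_t\bar R_t\subseteq\bar R_{t+1}+\epsilon\mathbb B$ for $1\le t\le\tau$.

The set $\bar R_1$ contains the preimage of $\eta\mathbb B$ under a matrix whose determinant has modulus less than $\eta^n$. Hence $\bar R_1\not\subseteq\mathbb B$. Let $\sigma<\tau$ be the last time with $\bar R_\sigma\not\subseteq\mathbb B$.

For a run $x$, let $s$ be the last time in $[\sigma,\tau]$ with $x_s+\bar R_s\not\subseteq C_s$. Its type consists of $s$ and the piece containing $x_s$ for $(C_s,\bar R_s)$.

If $x'$ has the same type, then $v_s=x_s-x'_s\in\bar R_s$. Going forward, choose $v_{t+1}\in\bar R_{t+1}$ with $|v_{t+1}-A_tv_t|\le\epsilon$. Then $v_{\tau+1}=0$, and $x'_t+v_t\in C_t$ for $s\le t\le\tau$. Thus
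$$x_0,\ \dots,\ x_s=x'_s+v_s,\ \dots,\ x'_\tau+v_\tau,\ x'_{\tau+1},\ \dots,\ x'_T$$
is a run of $S_\epsilon$, which proves (6).

Use Lemma 4(1) for $s\in\{\sigma,\tau\}$. For $\sigma<s<\tau$ we have $\bar R_s\subseteq\mathbb B$, so $A_s$ is invertible and Lemma 4(2) applies. If there are such times, the sum of their logarithms is
$$\ln\left(\frac{\operatorname{vol}\bar R_{\sigma+1}}{\operatorname{vol}\bar R_\tau}\cdot\frac{\Delta_\tau}{\Delta_{\sigma+1}}\right)\le n\ln(1/\eta),$$
because $\Delta_\tau<\eta^n\le\Delta_{\sigma+1}$. This gives the required number of types. $\square$

### 5.3 Lower Bounds

Both plants have $W=\{0\}$. An input is a pair $(o,b)$, where the *operation* $o$ selects the dynamics and $b\in\{0,1\}$ is an *answer*. The outputs are $0$, $1$ and $*$, the last being a lost measurement. For a box $X$ and affine functions $\phi_0,\phi_1$, the cells are
$$C_*=X,\qquad C_y=\{x\in X\mid\phi_y(x)\ge0\}\quad(y=0,1).$$
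The next lemma is a standard pigeonhole argument for automata.

**Lemma 5.** Fix $\gamma\ge0$, operations $o_0,\dots,o_H$, write times $t_1<\dots<t_N$, and distinct read times $t'_1,\dots,t'_N\in(t_N,H]$. Suppose that the following hold for runs from $X_0$ under these operations.

- **(a)** For all $i$ and $b$, every run of $S_\epsilon$ that reaches time $t'_i$ and has $\phi_b(x_{t_i})\ge0$ satisfies $\phi_b(x_{t'_i})\ge-\gamma$.
- **(b)** For all $i$ and $b$, some run $x_0\cdots x_H$ of $S$ satisfies $\phi_b(x_{t'_i})<-\gamma$ and $\phi_{b'}(x_{t_l})\ge0$ for every $(l,b')\ne(i,b)$.

Then some safety specification with $H+2$ states is enforceable on $S_\epsilon$, and every finite controller enforcing it on $S$ has at least $2^N$ states.

*Proof.* The specification has clock states $0,\dots,H$ and an absorbing state without constraints. It enters the absorbing state after time $H$, or when a measurement at a write time is lost. At clock state $t$ it requires the operation $o_t$. At a read time it also requires $\phi_b(x)\ge-\gamma$, where $b$ is the answer. By (a), answering $y_{t_i}$ at time $t'_i$ enforces it on $S_\epsilon$.

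For $\sigma\in\{0,1\}^N$, consider the output sequence with $\sigma_i$ at time $t_i$ and $*$ at all other times. If a controller has fewer than $2^N$ states, two words $\sigma\ne\sigma'$ lead to the same state at time $t_N+1$. Choose $i$ with $\sigma_i\ne\sigma'_i$. Both words receive the same answer $b$ at time $t'_i$, and we may assume $\sigma_i\ne b$.

The run in (b) can produce the output sequence of $\sigma$. Along this run, the controller either deviates from the required operations or violates the constraint at time $t'_i$. $\square$

This specification imposes nothing after a run has left $X$ and ended. To prevent runs from ending, one may add an alarm output that is available on a large ball, resets the state to $0$, and sends the specification to its absorbing state. The plants remain convex and additive, respectively, and the proofs are unchanged.

**Proof of Theorem 5(1).** As in the entropy lower bound for convex sets [18], we store bits in disjoint caps. Here the caps are cut one at a time and must survive the disturbance until they are read.

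Write $x=(p,z)\in\mathbb R^{n-1}\times\mathbb R$, and consider the affine maps
$$\Gamma_v(p,z)=(p+v,\ z+2\langle v,p\rangle+|v|^2).$$
They satisfy $\Gamma_v\Gamma_{v'}=\Gamma_{v+v'}$ and preserve $z-|p|^2$. Let $\Lambda$ be a common Lipschitz constant for $v\in[-3,3]^{n-1}$.

Choose a badly approximable vector $\alpha\in(0,1)^{n-1}$ [24, Ch. II]. Thus there is $c_2\in(0,1]$ such that
$$\operatorname{dist}(k\alpha,\mathbb Z^{n-1})\ge c_2k^{-1/(n-1)}\qquad\text{for all integers }k\ge1.$$
The plant is defined as follows.

- The operations are the maps $\Gamma_{\pm(\alpha-j)}$ with $j\in\{0,1\}^{n-1}$, and $g_u=0$.
- The function $\phi_b(x)$ is the last coordinate of $\Gamma_{2be_1}(x)$.
- The initial set is $X_0=[-3,3]^{n-1}\times[-1,9n]$, and $X$ is a box containing $\Gamma_v(X_0)$ for all $v\in[0,1]^{n-1}$.

This plant is convex.

Let $v_k\in[0,1)^{n-1}$ be the fractional part of $k\alpha$. Choose the operations so that their composition up to time $t$ is $\Gamma_{v_t}$ for $t\le N$, and $\Gamma_{v_{2N-t}}$ for $N\le t\le H=2N$. For $0\le k<N$, the write time $k$ has the read time $2N-k$. The $2N$ points $v_k+2be_1$ have mutual distances at least $\rho=c_2N^{-1/(n-1)}$. Put $\gamma=\rho^2/2$.

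To check (b) for $(k,b)$, start from $p=-v_k-2be_1$ and $z=|p|^2-\rho^2$. At write time $l$, and at its read time,
$$\phi_{b'}=|v_l+2b'e_1-v_k-2be_1|^2-\rho^2.$$
This equals $-\rho^2$ for $(l,b')=(k,b)$ and is nonnegative otherwise.

To check (a), note that the operations between times $k$ and $2N-k$ compose to the identity. Each intervening disturbance is multiplied by the linear part of some $\Gamma_v$ with $v\in[-1,1]^{n-1}$. Hence
$$|\phi_b(x_{2N-k})-\phi_b(x_k)|\le2N\Lambda^2\epsilon.$$
So (a) holds if $4\Lambda^2N^{(n+1)/(n-1)}\epsilon\le c_2^2$. The largest such $N$ is of order $\epsilon^{-(n-1)/(n+1)}$, and Lemma 5 applies. $\square$

**Proof of Theorem 5(2).** We use coordinates as stacks of binary digits, as in simulations of machines by dynamical systems [25, 26]. The hidden dropout guesses a digit, and the operating region checks the guess. This removes accumulated errors without revealing the digits.

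Let $X=X_0=[0,1]^n$, and write $x=(\xi_1,\dots,\xi_n)$. The operations below leave the other coordinates unchanged, and $\oplus$ is addition modulo $2$.

- $\mathrm{set}(j)$: $\xi_j\leftarrow1/2$.
- $\mathrm{halve}$: $\xi_n\leftarrow\xi_n/2$.
- $\mathrm{move}(i,j,\beta)$, for $i\ne j$ and $\beta\in\{0,1\}$: $\xi_i\leftarrow2\xi_i-\nu$ and $\xi_j\leftarrow(\xi_j+(\nu\oplus\beta))/2$.

Each has the form (1). Put
$$\phi_0=\sum_{i<n}\xi_i-n\xi_n,\qquad\phi_1=\sum_{i<n}(1-\xi_i)-n\xi_n.$$

Let $L$ be the largest integer such that, with $\ell=(2n-1)(L+1)$,
$$4n(\ell+3)2^L\epsilon\le1.\tag{8}$$
Then $2^L$ is of order $1/(\epsilon\log(1/\epsilon))$. Identify each integer $0\le k<2^L$ with its $L$ binary digits, and put $[k]=(k+\frac12)2^{-L}$.

*Transfers.* A transfer from $i$ to $j$ consists of $\mathrm{set}(j)$ followed by $\mathrm{move}(i,j,\beta_l)$ for $l=1,\dots,L$. Let $\nu_l$ be the dropout bits during these moves, and put
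$$\bar k=\sum_l\nu_l2^{L-l},\qquad k'=\sum_l(\nu_l\oplus\beta_l)2^{l-1}.$$
In $S_\epsilon$, the target coordinate ends within $2\epsilon$ of $[k']$. If the source coordinate equals $\xi$ before the moves, it ends within $2^L\epsilon$ of $2^L\xi-\bar k$.

Suppose $|\xi-[k]|\le(\ell+2)\epsilon$. By (8), the source then ends at distance less than $1/2$ from $k-\bar k+1/2$. It lies in $[0,1]$ only if $\bar k=k$. So on every run that continues, the target receives the digits of $k$, flipped according to the $\beta_l$ and in reverse order. Conversely, in $S$, if $\xi=[k]$ and the $\nu_l$ are the digits of $k$, the transfer is exact and stays in $X$.

*Rounds.* A round has a mask $\mu\in\{0,1\}^{(n-1)L}$. For each $i<n$, it transfers from $i$ to $n$ using the $i$-th block of $\mu$, and back using zero bits. It then applies $\mathrm{set}(n)$ and halves $L$ times. A round takes $\ell$ steps.

Say that a state *stores* $\kappa=(k_1,\dots,k_{n-1})$ if
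$$|\xi_i-[k_i]|\le(\ell+2)\epsilon\quad(i<n),\qquad|\xi_n-2^{-L-1}|\le(\ell+2)\epsilon.$$
An idle coordinate drifts by at most $\epsilon$ per step. Hence, after any completed round of $S_\epsilon$, the state stores some word $\kappa$. The target of a transfer is idle for at most $\ell$ steps before it is used as a source. So the next completed round, with mask $\mu$, ends in a state storing $\kappa\oplus\mu$.

For exact storage, $\phi_0=2^{-L}(\sum_ik_i-\frac12)$. The same formula holds for $\phi_1$ with all digits complemented. By (8), the storage errors change these values by less than $2^{-L-1}$. Therefore, at a state storing $\kappa$,
$$\phi_b<0\iff\kappa=bb\cdots b.\tag{9}$$

*The schedule.* Let $\mu_1,\dots,\mu_N$ be the $N=2^{(n-1)L-1}$ words of length $(n-1)L$ with first bit $0$. Perform one round with mask zero, and let $\kappa$ be the resulting word. Perform $2N$ further rounds, with fixed masks that make the stored words
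$$\kappa\oplus\mu_1,\ \dots,\ \kappa\oplus\mu_N,\ \kappa\oplus\mu_1,\ \dots,\ \kappa\oplus\mu_N.$$
The ends of the first $N$ of these rounds are the write times, and the ends of the last $N$ are the read times. Take $\gamma=0$.

Condition (a) follows from (9). For (b), start from the state that exactly stores $\kappa=\mu_i\oplus bb\cdots b$, and let every dropout bit be the correct digit. Comparing first bits shows that $\kappa\oplus\mu_l=b'b'\cdots b'$ holds exactly when $(l,b')=(i,b)$. So (9) gives (b).

Finally, $N$ is of order $(\epsilon\log(1/\epsilon))^{-(n-1)}$, and $H=(2N+1)\ell=O(\epsilon^{-(n-1)})$. Lemma 5 completes the proof. $\square$

## 6 Illustrative Examples

### 6.1 An Oscillator with a One-bit Sensor

In the plane, Theorem 3 is already sharp for a time-invariant plant without control. Let $x_{t+1}=Ax_t$, where $A$ is the rotation by $\pi(1+\sqrt5)/2$, and let $X_0=\mathbb B$. The sensor reports the sign of the first coordinate, corrupted by noise of size at most $1/2$:
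$$C_y=\{x\in2\mathbb B\mid y\langle e_1,x\rangle\ge-1/2\},\qquad y=\pm1.$$

Put $\zeta_k=A^{-k}e_1$. The golden ratio is badly approximable, so there is $c_3\in(0,1/2]$ such that
$$|\langle\zeta_k,\zeta_l\rangle|\le1-2\gamma\quad(0\le k<l<N),\qquad\text{where }\gamma=c_3/N^2.$$

Consider two output words of length $N$ that differ at time $k$, and let $y_k$ be the letter of the first. The run from $x=(\frac12+\gamma)y_k\zeta_k$ can produce the first word, since at the other times its first coordinate has modulus at most $1/2$. If $N\epsilon<\gamma$, every run of $S_\epsilon$ ending at $A^Nx$ has $y_k\langle e_1,x_k\rangle>1/2$. Such a run cannot produce the second word.

By (2), the two words lead to different observer states. So the memory is at least $N$ whenever $N^3\epsilon<c_3$. With Theorem 3, the smallest $\epsilon$-observer of this plant has memory $\Theta(\epsilon^{-1/3})$, whereas the grid has $\Theta(\epsilon^{-2})$ cells.

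### 6.2 A Plant with Finite-state Channels

The example in [4] is a planar linear plant whose two channels never drop consecutive packets. We restrict it to a bounded convex operating region and take closed quantizer cells.

The proof of Theorem 4 allows a hidden finite channel state that affects the cells and the additive term but not the system matrix. Test each run against its own cells, and include its channel state at time $s$ in its type. Two runs of the same type can then be joined at time $s$ as before. This multiplies the number of types by the number of channel states, so the example has an $\epsilon$-observer with memory $O(\epsilon^{-1}\log(1/\epsilon))$.

If the dropouts of both channels are reported, the channel constraint can be placed in the specification automaton. The plant is then convex, and memory $O(\epsilon^{-1/3})$ suffices. These are upper bounds, and this particular plant may need less.

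## 7 Conclusion

For switched affine plants with convex uncertainty sets and convex sensor cells, the worst-case memory exponent of symbolic output feedback is $(n-1)/(n+1)$ with acknowledgments and $n-1$ without them. Both exponents are attained by observers that do not depend on the specification. Separating observation from control therefore costs nothing in the worst-case exponent.

A logarithmic gap remains in the unacknowledged case. The lower bounds for controllers use switched plants that are not contractive, and the exact exponents for time-invariant or contractive plants are not determined here. The time needed to compute the observers is also left for future work.
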